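\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\Rey}{\mathit{Re}}
\newcommand{\Id}{\mathrm{I}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Input-Output Bounds for\\ Streamwise Constant Shear Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the input-output theorem of Ahmadi, Valmorbida, Gayme and Papachristodoulou for nonlinear flow perturbations that are invariant in one direction. The theorem deduces bounded energy growth, bounded worst-case amplification and stability to persistent disturbances from three dissipation inequalities. We prove it with the original constants. We also prove its matrix inequality form, with a few misprints corrected, for strong solutions that obey a Poincar\'e inequality, which is automatic in no-slip channels and pipes. The integration in time is classical. The main simplification is in space: the weighted velocity is divergence free, so one local energy identity replaces the separate channel and pipe derivations. For streamwise constant perturbations of non-rotating parallel flows with no-slip walls, completing squares then solves the matrix inequalities at every Reynolds number, without numerical optimization.
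\end{abstract}

\section{Introduction}

\subsection{Literature Review}

A shear flow can be linearly stable and still amplify initial perturbations and body forces by a large power of the Reynolds number $\Rey$. For the linearized Navier-Stokes equations, this amplification is measured by input-output norms \citep{BD01,JB05}. For the nonlinear equations, the classical tool is the Reynolds-Orr energy identity \citep{J76}, which gives monotone decay only when $\Rey$ is small.

More is known when the perturbations do not vary in the streamwise direction. \citet{JH71} gave different weights to the streamwise and transverse energies in pipes and between rotating cylinders. \citet{BBD02} showed that streamwise constant plane Couette flow is globally stable for all $\Rey$, with total energy amplification of order $\Rey^3$. The shortest argument of this kind known to us is that of \citet[\S3.1]{FGM19}. They treat unforced, non-rotating channels by adding two energy balances with a relative weight of order $\Rey^{-2}$. \citet{DCG26} give a recent account of reweighted energies and of the functionals used when reweighting is unavailable.

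In control theory, bounds for forced systems come from dissipation inequalities \citep{W72} and from Lyapunov functions for input-to-state stability \citep{So08,Mi23}. \citet{AVGP}, hereafter AVGP, combined these with the weighted energy, building on \citet{AVP15}. Their main theorem (Theorem~3.4) derives three input-output properties from three dissipation inequalities; for its proof they refer to \citet[Theorem~6]{AVP16}. They then turn it into matrix inequalities twice: for channels in Proposition~3.5 and Corollaries~B.1 and~4.1, and for pipes in Proposition~C.1 and Corollary~C.2. The matrix inequalities are solved by semidefinite and sum-of-squares programming.

\subsection{Contribution}

We prove the main theorem of AVGP, and the whole passage from the Navier-Stokes equations to its conclusions, in three short steps.

First, the theorem follows from the monotonicity of two explicit functions of time. This is the classical argument of Willems and Sontag, trimmed so that the first two parts share one line and the third needs no convolution estimate. We claim no new idea in this step, and its gain over the textbook proof is small.

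Second, if $Q$ is the matrix of energy weights, then $Q\bu$ is divergence free. Multiplying the momentum equation by this one field puts advection and pressure into a single flux. The resulting identity holds on any bounded Lipschitz cross-section, with rotation and forcing included. Polar components enter only after all derivatives of $\bu$ have been eliminated, so the Navier-Stokes equations in cylindrical coordinates are never needed. Most of the saving occurs here.

Third, the three matrix inequalities are instances of one quadratic form. For the four benchmark flows of AVGP we make this form non-negative by completing squares. The weights are essentially those known from unforced stability theory, and the base flow need not be polynomial.

The only outside facts used are basic calculus in Sobolev spaces, the divergence theorem and the Poincar\'e inequality.

\subsection{Organization}

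Section~\ref{sec:model} fixes the model. Section~\ref{sec:diss} states the theorem and the energy estimate, and Section~\ref{sec:matrix} gives the matrix form. Section~\ref{sec:ex} treats the benchmark flows, and Section~\ref{sec:disc} compares the two derivations. The proofs for Sections~\ref{sec:diss} and~\ref{sec:matrix} are given in full in Appendices~\ref{app:thm}--\ref{app:cor}. Statements 3.1--3.5 and 4.1 are numbered as in the arXiv version of AVGP.

\section{The Flow Perturbation Model}\label{sec:model}

All fields are independent of $x_1$ and are defined for $\mathrm{x}=(x_2,x_3)\in\Omega$. The cross-section $\Omega$ is a bounded Lipschitz domain, or a rectangle with one or both pairs of opposite sides identified. Any boundary that remains is a no-slip wall, where $\bu=0$. A perturbation $(\bu,p)$ of a steady, divergence free base flow $\bU\in C^1(\overline\Omega;\mathbb{R}^3)$ obeys
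\begin{equation}\label{eq:NS}
\partial_t\bu+(\bu+\bU)\cdot\nabla\bu+\nabla p
=\frac{1}{\Rey}\nabla^2\bu-(G-F)\bu+\bd,
\qquad \nabla\cdot\bu=0 .
\end{equation}
Here $G_{ij}=\partial_{x_j}U_i$, so that $G\bu=\bu\cdot\nabla\bU$. The bounded matrix $F$, which may depend on $\mathrm{x}$, accounts for rotation, and $\bd$ is the forcing. Across identified sides, $\bu$, $p$, $U_2$ and $U_3$ are periodic.

We consider strong solutions: on bounded time intervals, $\bu\in L^2_tH^2_{\mathrm{x}}\cap H^1_tL^2_{\mathrm{x}}$, $p\in L^2_tH^1_{\mathrm{x}}$ and $\bd\in L^2_tL^2_{\mathrm{x}}$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and a prime for transposition.

From Section~\ref{sec:energy} onwards, $C>0$ is any constant for which the Cartesian components of the solutions under consideration satisfy the Poincar\'e inequality
\begin{equation}\label{eq:P}
C\|u_i\|^2\le\|\nabla u_i\|^2,\qquad i=1,2,3,
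\end{equation}
and we set $\mu=C/\Rey$. When there are walls, the first Dirichlet eigenvalue of $-\nabla^2$ will do. It equals $\pi^2/4$ in the channel $|x_2|<1$, and $j_0^2$ in the unit disc, where $j_0$ is the first zero of the Bessel function $J_0$.\footnote{For a channel of spanwise period $L$, AVGP compute with $C=\pi^2/\sqrt{L^2+4}$. This is a valid constant in \eqref{eq:P} exactly when $L\ge2\sqrt3$.} In a doubly periodic cell, \eqref{eq:P} holds for perturbations of zero mean. Some such restriction is necessary, and is implicit in AVGP: for $F=0$, the constant field $\bu=\be_1$ is an unforced solution in that cell and does not decay.

\section{Dissipation Inequalities}\label{sec:diss}

\subsection{Input-Output Properties}

We recall the three properties studied by AVGP. The class $\mathcal{K}$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\mathcal{K}_\infty$ consists of its unbounded members.

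\begin{defi}[Energy Growth]
The energy growth is bounded by $\gamma>0$ if every solution with $\bd\equiv0$ satisfies
\begin{equation}\label{eq:growth}
\int_0^\infty\|\bu\|^2\,dt\le\gamma^2\|\bu(0)\|^2 .
\end{equation}
\end{defi}

\begin{defi}[Worst-Case Disturbance Amplification]
The worst-case amplification is bounded by $\eta_1,\eta_2,\eta_3>0$ if every solution with $\bu(0)=0$ satisfies
\begin{equation}\label{eq:gain}
\int_0^\infty\|\bu\|^2\,dt\le\sum_i\eta_i^2\int_0^\infty\|d_i\|^2\,dt .
\end{equation}
\end{defi}

\begin{defi}[Stability to Persistent Disturbances]
The flow is stable to persistent disturbances if there are $\psi>0$, $\beta,\tilde\beta,\chi\in\mathcal{K}_\infty$ and $\sigma\in\mathcal{K}$ such that every solution satisfies
\begin{equation}\label{eq:iss}
\|\bu(t)\|\le\beta\Big(e^{-\psi t}\chi(\|\bu(0)\|)\Big)
+\tilde\beta\Big(\sup_{0\le\tau<t}S(\tau)\Big),\qquad t>0,
\end{equation}
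where $S(t)=\int_\Omega\sigma(|\bd(t,\mathrm{x})|)\,d\Omega$.
\end{defi}

Like AVGP, we also use \eqref{eq:iss} with $S=\int_\Omega\sum_i\sigma_i(\mathrm{x})d_i^2\,d\Omega$, where $\sigma_i\ge0$. For bounded $\sigma_i$, this implies the version above with $\sigma(r)$ a multiple of $r^2$.

A \emph{storage functional} is a functional $V\ge0$ with $V(0)=0$ that is locally absolutely continuous in time along solutions. Inequalities for $dV/dt$ are meant along solutions, for almost every $t$.

\begin{thm}[AVGP]\label{thm:main}
Let $V$ be a storage functional for \eqref{eq:NS}.
\begin{enumerate}
\item[I)] If $V(\bu)\le\gamma^2\|\bu\|^2$, and $dV/dt\le-\|\bu\|^2$ whenever $\bd\equiv0$, then \eqref{eq:growth} holds.
\item[II)] If $dV/dt\le-\|\bu\|^2+\sum_i\eta_i^2\|d_i\|^2$, then \eqref{eq:gain} holds.
\item[III)] If $\beta_1(\|\bu\|)\le V(\bu)\le\beta_2(\|\bu\|)$ with $\beta_1,\beta_2\in\mathcal{K}_\infty$, and $dV/dt\le-\psi V+S$ with $\psi>0$, then \eqref{eq:iss} holds with
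\[
\chi=\beta_2,\qquad\beta(r)=\beta_1^{-1}(2r),\qquad\tilde\beta(r)=\beta_1^{-1}(2r/\psi).
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:thm}. It uses neither \eqref{eq:P} nor the spatial regularity of the solution, and it applies to any non-negative $S$.

\subsection{Flows in Channels and Pipes}\label{sec:energy}

The next proposition supplies storage functionals for all the cross-sections of Section~\ref{sec:model} at once.

\begin{prop}\label{prop:energy}
Let $Q=\diag(q_1,q_2,q_3)$ with $q_1>0$ and $q_2=q_3>0$, and put
\begin{equation}\label{eq:M}
V(\bu)=\frac12\int_\Omega\bu'Q\bu\,d\Omega,\qquad
M(\mathrm{x})=\mu Q+\frac12\big(Q(G-F)+(G-F)'Q\big).
\end{equation}
Every strong solution of \eqref{eq:NS} that obeys \eqref{eq:P} satisfies
\begin{equation}\label{eq:energy}
\frac{dV}{dt}\le-\int_\Omega\big(\bu'M\bu-\bu'Q\bd\big)\,d\Omega .
\end{equation}
The formulas \eqref{eq:M} and \eqref{eq:energy} remain valid when $\bu$, $\bd$, $G$ and $F$ are expressed in any measurable orthonormal frame whose first vector is $\be_1$.
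\end{prop}

The proof is in Appendix~\ref{app:prop}. The functional $V$ is the one of \citet{JH71}. In the Cartesian frame we obtain Proposition~3.5 of AVGP; their formula retains the term $\frac12\bU\cdot\nabla(\bu'Q\bu)$, whose integral is zero. In the frame $(\be_z,\be_r,\be_\theta)$ of a pipe with axis $z=x_1$, we obtain their Proposition~C.1.

\section{Matrix Inequality Formulation}\label{sec:matrix}

Fix $Q$ and a frame as in Proposition~\ref{prop:energy}. All components, including the $d_i$ in \eqref{eq:gain} and in $S$, now refer to this frame. Let $q_{\min}$ and $q_{\max}$ be the smallest and largest weights. We write $A\succcurlyeq B$ when $A-B$ is positive semidefinite, and for diagonal $3\times3$ matrices $W$ and $D$ we set
\[
N(W,D)=\begin{bmatrix}M-W&-Q/2\\-Q/2&D\end{bmatrix}.
\]

\begin{corollary}\label{cor:lmi}
The following hold for strong solutions of \eqref{eq:NS} that obey \eqref{eq:P}.
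\begin{enumerate}
\item[I)] If $M\succcurlyeq\Id$ on $\Omega$, then \eqref{eq:growth} holds with $\gamma^2=q_{\max}/2$.
\item[II)] If $N(\Id,\diag(\eta_i^2))\succcurlyeq0$ on $\Omega$, then \eqref{eq:gain} holds.
\item[III)] If $N(\diag(\psi_iq_i),\diag(\sigma_i(\mathrm{x})))\succcurlyeq0$ on $\Omega$, with constants $\psi_i>0$ and measurable $\sigma_i\ge0$, then \eqref{eq:iss} holds with $\psi=2\min_i\psi_i$ and $S=\int_\Omega\sum_i\sigma_id_i^2\,d\Omega$.
\end{enumerate}
\end{corollary}

For a parallel flow $\bU=U_m(\mathrm{x})\be_1$ we have $G=\be_1\bg'$, where $\bg=\nabla U_m=(0,g_2,g_3)'$. The entries of $M$ are then
\begin{equation}\label{eq:entries}
\begin{gathered}
M_{ii}=q_i(\mu-F_{ii}),\qquad M_{23}=-\tfrac12q_2(F_{23}+F_{32}),\\
M_{1j}=\tfrac12\big(q_1(g_j-F_{1j})-q_jF_{j1}\big),\quad j=2,3 .
\end{gathered}
\end{equation}
Taking $(g_2,g_3)=(\partial_{x_2}U_m,\partial_{x_3}U_m)$ gives Corollary~4.1 of AVGP. Taking $(g_2,g_3)=(\partial_rU_m,r^{-1}\partial_\theta U_m)$ gives their Corollary~C.2. In both cases our $\gamma^2$ is half of theirs.\footnote{We correct the following misprints. The $(2,3)$ entry of their (4.1) should be as in \eqref{eq:entries}, and $\eta_i,\eta_j$ are interchanged in their (4.3). In their pipe matrix, the term $q_\theta F_{\theta,3}$ lacks a factor $\frac12$, and the off-diagonal $F_{\theta,2}$ should be $F_{\theta,1}$. The matrices in all four of their examples agree with \eqref{eq:entries}.}

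A single $3\times3$ inequality is enough to meet all three conditions.

\begin{corollary}\label{cor:one}
Suppose that $M\succcurlyeq\alpha Q$ on $\Omega$ for a constant $\alpha>0$. Then each condition of Corollary~\ref{cor:lmi} is met by a multiple of $Q$, with
\[
\gamma^2=\frac{q_{\max}}{2\alpha q_{\min}},\qquad
\eta_i^2=\sigma_i=\frac{q_i}{\alpha^2q_{\min}},\qquad
\psi_i=\frac\alpha2 .
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Closed-Form Results}\label{sec:ex}

We now check the hypothesis of Corollary~\ref{cor:one} by hand for the flows that AVGP treat numerically.

\subsection{Plane Couette, Plane Poiseuille and Hagen-Poiseuille Flows}

\begin{corollary}\label{cor:all}
Let $F=0$, $\bU=U_m(\mathrm{x})\be_1$ and $s=\sup_\Omega|\nabla U_m|$. At every $\Rey>0$, the strong solutions of \eqref{eq:NS} that obey \eqref{eq:P} have the three properties \eqref{eq:growth}--\eqref{eq:iss}, with
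\[
\gamma^2=\frac{\Rey}{C}+\frac{s^2\Rey^3}{C^3},\qquad
\eta_1^2=\frac{4\Rey^2}{C^2},\qquad
\eta_2^2=\eta_3^2=\frac{4\Rey^2}{C^2}+\frac{4s^2\Rey^4}{C^4},\qquad
\psi=\frac{C}{2\Rey}.
\]
\end{corollary}

\begin{proof}
Take $Q=\diag(1,K,K)$ with $K=1+s^2/\mu^2$. For $\xi\in\mathbb{R}^3$ we have $(\bg'\xi)^2\le s^2(\xi_2^2+\xi_3^2)$, so
\[
\xi'\Big(M-\frac\mu2Q\Big)\xi
=\frac\mu2\xi_1^2+\xi_1\,\bg'\xi+\frac\mu2K(\xi_2^2+\xi_3^2)
\ge\frac\mu2\Big(\xi_1+\frac{\bg'\xi}{\mu}\Big)^2\ge0 .
\]
Apply Corollary~\ref{cor:one} with $\alpha=\mu/2$.
\end{proof}

Apart from the added $1$, the ratio $K$ is the one chosen by \citet{FGM19}. The three benchmark flows correspond to the following data.
\begin{center}
\begin{tabular}{l|c|c|c}
Flow&$U_m$&$s$&$C$\\\hline
Plane Couette&$x_2$&$1$&$\pi^2/4$\\
Plane Poiseuille&$1-x_2^2$&$2$&$\pi^2/4$\\
Hagen-Poiseuille&$1-r^2$&$2$&$j_0^2$
\end{tabular}
\end{center}
The orders $\Rey^2,\Rey^4,\Rey^4$ of the $\eta_i^2$ agree with the linearized channel results recalled in Appendix~F of AVGP.

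\subsection{Rotating Couette Flow}

Here $U_m=x_2$, and the only non-zero entries of $F$ are $F_{12}=-F_{21}=Ro\in(0,1)$. Take $Q=\diag(Ro,1-Ro,1-Ro)$ and put $\rho=\sqrt{Ro(1-Ro)}$. By \eqref{eq:entries}, $M_{12}=\rho^2$ and $M_{13}=M_{23}=0$. Hence
\[
\xi'\big(M-(\mu-\rho)Q\big)\xi
=\rho\big(\sqrt{Ro}\,\xi_1+\sqrt{1-Ro}\,\xi_2\big)^2+\rho(1-Ro)\xi_3^2\ge0 .
\]
Corollary~\ref{cor:one} with $\alpha=\mu-\rho$ therefore gives all three properties, for solutions obeying \eqref{eq:P}, whenever
\[
\Rey<\frac{C}{\sqrt{Ro(1-Ro)}} .
\]
The use of a weighted energy for the unforced version of this flow is known; see \citet{JH71} and \citet[\S1]{DCG26}.

\section{Discussions}\label{sec:disc}

Table~\ref{tab} compares the two derivations. The energy step is also more economical than adding a streamwise and a transverse balance, as in \citet{FGM19}: it uses one multiplier and one application of the divergence theorem, and it includes forcing, rotation and curved walls.

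\begin{table}[ht]
\centering
\begin{tabular}{p{0.21\textwidth}|p{0.38\textwidth}|p{0.30\textwidth}}
Step&AVGP&This paper\\\hline
Main theorem&Cited from earlier work&Two monotone functions\\
Channel estimate&Term-by-term integration by parts&The identity \eqref{eq:local}\\
Pipe estimate&A second calculation, in cylindrical coordinates&The same identity\\
Matrix conditions&Three cases, through intermediate integral inequalities&One quadratic form\\
Benchmark flows&Numerical optimization at each $\Rey$&Completing squares
\end{tabular}
\caption{The steps from the perturbation equations to the input-output bounds.}\label{tab}
\end{table}

The closed forms disagree with two numerical findings in the arXiv version of AVGP. Neither disagreement affects their theorem.

The first concerns the largest Reynolds numbers at which they certify stability to persistent disturbances. These are $316$ for plane Couette flow and $1855$ for plane Poiseuille flow, obtained with $\psi_i=10^{-4}$ and $C=\pi^2/\sqrt{4\pi^2+4}$. The weights of Corollary~\ref{cor:all} satisfy the same matrix inequality whenever $\mu/4\ge10^{-4}$, and thus for all $\Rey\le3700$. If $\psi_i$ may depend on $\Rey$, there is no upper limit, and the same is true in the pipe. In the non-rotating streamwise constant model, this property therefore does not single out a transition Reynolds number.

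The second concerns the scaling $\gamma^2=O(\Rey^2)$ reported for the two Poiseuille flows. For $F=0$ and $s>0$, restricting $M\succcurlyeq\Id$ to the plane spanned by $\be_1$ and $\bg$, and taking the supremum over $\Omega$, gives $\mu q_1>1$ and
\[
(\mu q_1-1)(\mu q_2-1)\ge\frac{s^2q_1^2}{4}\ge\frac{s^2}{\mu^2}(\mu q_1-1).
\]
The last step is $(\mu q_1-2)^2\ge0$. Thus $q_2\ge1/\mu+s^2/\mu^3$, and no solution of this matrix inequality improves on the order $\Rey^3$ in Corollary~\ref{cor:all}.

Finally, the proof shows where streamwise invariance is used. For a general divergence free field, $\nabla\cdot(Q\bu)=(q_1-q_2)\partial_{x_1}u_1$, so the pressure term need not integrate to zero when the weights differ. Our estimates make no claim about such perturbations.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

Write $V(t)$ for $V(\bu(t))$.

\medskip\noindent
I) and II). In both cases the function $V(t)+\int_0^t\big(\|\bu\|^2-\sum_i\eta_i^2\|d_i\|^2\big)\,d\tau$ is non-increasing, the sum being absent in case I). Since $V\ge0$,
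\[
\int_0^t\|\bu\|^2\,d\tau\le V(\bu(0))+\sum_i\eta_i^2\int_0^t\|d_i\|^2\,d\tau .
\]
In case I) the right side is at most $\gamma^2\|\bu(0)\|^2$. In case II) its first term is zero. Let $t\to\infty$.

\medskip\noindent
III). Fix $t>0$ and let $b=\psi^{-1}\sup_{[0,t)}S$, which we may assume finite. The function $e^{\psi\tau}(V(\tau)-b)$ is non-increasing on $[0,t]$, because its derivative is at most $e^{\psi\tau}(S-\psi b)\le0$. Since $b\ge0$,
\[
\beta_1(\|\bu(t)\|)\le V(t)\le e^{-\psi t}V(\bu(0))+b
\le\max\big\{2e^{-\psi t}\beta_2(\|\bu(0)\|),\,2b\big\}.
\]
Applying the increasing function $\beta_1^{-1}$ gives \eqref{eq:iss}, even with a maximum in place of the sum.\qed

\section{Proof of Proposition~\ref{prop:energy}}\label{app:prop}

Since $\partial_{x_1}u_1=0$ and $q_2=q_3$, we have $\nabla\cdot(Q\bu)=q_2\nabla\cdot\bu=0$. Let $E=\frac12\bu'Q\bu$, and note that $\nabla^2E=\bu'Q\nabla^2\bu+\sum_iq_i|\nabla u_i|^2$. The scalar product of \eqref{eq:NS} with $Q\bu$ is therefore
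\begin{equation}\label{eq:local}
\partial_tE+\nabla\cdot\Big(E(\bu+\bU)+p\,Q\bu-\frac{\nabla E}{\Rey}\Big)
=-\frac1{\Rey}\sum_iq_i|\nabla u_i|^2-\bu'Q(G-F)\bu+\bu'Q\bd .
\end{equation}
For a strong solution, $V$ is locally absolutely continuous with $dV/dt=\int_\Omega\partial_tE\,d\Omega$, and the flux in parentheses lies in $W^{1,1}(\Omega)$ for almost every $t$. Each term of the flux contains an undifferentiated component of $\bu$, so it vanishes on walls. Its transverse components are periodic across identified sides. The divergence thus integrates to zero, and \eqref{eq:P} turns the integral of \eqref{eq:local} into \eqref{eq:energy}.

A change of frame is a pointwise orthogonal matrix that fixes $\be_1$. It commutes with $Q=q_2\Id+(q_1-q_2)\be_1\be_1'$. The integrands in \eqref{eq:M} and \eqref{eq:energy} contain no derivatives of $\bu$, so they keep their form.\qed

\section{Proofs of the Matrix Conditions}\label{app:cor}

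\subsection{Proof of Corollary~\ref{cor:lmi}}

Evaluating $N(W,D)\succcurlyeq0$ on the vector $(\bu,\bd)$ gives $\bu'M\bu-\bu'Q\bd\ge\bu'W\bu-\bd'D\bd$. When $\bd\equiv0$, the condition $M\succcurlyeq W$ suffices for this. By \eqref{eq:energy},
\[
\frac{dV}{dt}\le-\int_\Omega\bu'W\bu\,d\Omega+\int_\Omega\bd'D\bd\,d\Omega .
\]
Moreover, $\frac12q_{\min}\|\bu\|^2\le V\le\frac12q_{\max}\|\bu\|^2$. With $W=\Id$, these are the hypotheses of parts I) and II) of Theorem~\ref{thm:main}. With $W=\diag(\psi_iq_i)$ we have $\int_\Omega\bu'W\bu\,d\Omega\ge2(\min_i\psi_i)V$, so part III) applies.\qed

\subsection{Proof of Corollary~\ref{cor:one}}

The hypothesis and the stated constants are unchanged when $Q$ is rescaled. Scaling so that $q_{\min}=1/\alpha$ gives $M\succcurlyeq\Id$, which is condition I). Next scale so that $q_{\min}=2/\alpha$. For $\xi,\zeta\in\mathbb{R}^3$,
\[
\begin{bmatrix}\xi\\\zeta\end{bmatrix}'
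N\Big(\frac\alpha2Q,\frac{Q}{2\alpha}\Big)
\begin{bmatrix}\xi\\\zeta\end{bmatrix}
\ge\frac\alpha2\Big(\xi-\frac\zeta\alpha\Big)'Q\Big(\xi-\frac\zeta\alpha\Big)\ge0 .
\]
This is condition III) with $\psi_i=\alpha/2$ and $\sigma_i=q_i/(2\alpha)=q_i/(\alpha^2q_{\min})$. Since $\frac\alpha2Q\succcurlyeq\Id$, it also gives condition II) with $\eta_i^2=\sigma_i$.\qed

\end{document}
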